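# What Is a Gradient Norm Worth? Minimax Client Selection for Federated Learning over Time-Varying Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—In on-orbit federated learning (FL), a client can report a scalar such as its gradient norm almost for free, while its gradient must be routed through a capacity-limited, time-varying network. We determine the worst-case value of such reports, assuming exact gradients, unbounded dimension, known topologies, and relays that only forward. Our first two results concern a smooth nonconvex global loss and errors below a small constant times the heterogeneity level. With broadcast downloads, we find the minimax error up to universal constants, for every sequence of upload networks and every monotone norm of heterogeneity. Randomized selection by gradient norms attains it, and no dimension-independent amount of advice about the instance does better. When downloads are also routed and heterogeneity has a bounded $p$th moment, $1<p\le2$, we find the error after $T$ rounds up to a factor $O(\sqrt{\log T})$. For $p<2$ and many clients, reports can give a polynomial speed-up. For $p\ge2$, and for every problem class closed under orthogonal mixtures, they are worth exactly nothing: among finite-precision protocols with bounded outputs, clairvoyant selection has the same minimax risk as a random schedule drawn before training.

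**Index Terms**—Satellite networks, federated learning, client selection, time-varying graphs, matroids, minimax complexity.

## I. INTRODUCTION

When FL runs on a satellite constellation, the clients compete for inter-satellite links, so the choice of one client affects which others can be chosen. Zhao et al. [1] proposed a two-stage protocol for this setting. The server routes the model to a candidate set and collects gradient norms. It then selects candidates whose updates can be routed back together. Their selection minimizes a one-step bound on the loss, and their convergence guarantee has an error floor. In their simulations it outperforms random selection, and enlarging the candidate set changes little.

This leaves three questions. Is the gradient norm the right thing to report? When does any report improve on the best random schedule? How large should the candidate set be? The answers require lower bounds that hold for every selection rule, including rules that inspect all clients before choosing.

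Selection by local loss and by gradient norm was analyzed in [2] and [3]. The closest algorithmic work is [4], which derives the variance-minimizing, norm-based sampling probabilities under a budget on the expected number of uploads. Its guarantee reduces to that of uniform sampling when the norms are equal, but this does not exclude better rules or metrics. Time-varying participation constraints were studied in [5], and selection strategies with different costs in [6]. For stochastic gradients, tight nonconvex bounds are known under bounded variance [7], heavy tails [8], [9], and arbitrarily varying worker speeds [10]. In these lower bounds, the algorithm cannot inspect samples for free before deciding which ones to pay for.

Our contributions are as follows.

1) With broadcast downloads, we show that gradient norms are as useful as clairvoyance, up to constants, for every monotone norm of heterogeneity (Theorems 4(a) and 6(a)).
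2) For $p$th-moment heterogeneity with $1<p\le2$, we characterize the two-stage problem by two cut conditions, up to $O(\sqrt{\log T})$ in the error (Theorems 4(b) and 6(b)).
3) For equal weights and cardinality budgets, we obtain the exact order of the round complexity, and hence the useful candidate set size (Corollary 7).
4) For mixture-closed classes, including that of [1], we prove that clairvoyant and oblivious selection have equal minimax risk among finite-precision protocols with bounded outputs (Theorem 8).

The first three results require the target error to be at most a small constant times the heterogeneity level. All four are worst-case statements, so they are compatible with empirical gains on particular datasets.

## II. SYSTEM MODEL

### A. Federated Learning

The clients are $\mathcal I=\{1,\dots,I\}$, with weights $\gamma_i>0$ summing to one. For a vector $x$ and $B\subseteq\mathcal I$, write $x(B)=\sum_{i\in B}x_i$. An instance consists of differentiable losses $f_i:\mathbb R^d\to\mathbb R$, and $F=\sum_i\gamma_if_i$.

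**Basic Assumptions:**

- $F$ is $L$-smooth and $F(0)-\inf F\le\Delta$.
- For every $w$, the vector with entries $a_i=\|\nabla f_i(w)-\nabla F(w)\|$ satisfies $\|a\|_\star\le\zeta$.

Here $\|\cdot\|_\star$ is any norm on $\mathbb R^I$ that is nondecreasing in each $|a_i|$ and has $\|\mathbf 1\|_\star=1$. The main example is $\|a\|_p=(\sum_i\gamma_i|a_i|^p)^{1/p}$, and [1] assumes $p=\infty$. As in [1], only $F$ is required to be smooth. Gradients are exact, and the worst case includes the choice of $d$. The letters $c,C$ without subscripts denote positive universal constants that may change between occurrences.

### B. Inter-Satellite Routing Model

Each round $t\le T$ has a known time-varying graph with integer capacities, measured in models. The round has a download part and an upload part. Let $r_t^\downarrow(B)$ be the maximum flow from the server to $B$ in the first part, with at most one unit per client. Define $r_t^\uparrow(B)$ likewise for the second part. A set can be served exactly when this flow equals its size.

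Both functions are matroid rank functions [11], and we use no other property.¹ Relays do not compress or combine updates. Downloads are *broadcast* if $r_t^\downarrow(B)=|B|$ for all $t$ and $B$.

For a set $W$ of rounds, put $R_W^\uparrow=\sum_{t\in W}r_t^\uparrow$. A client set is *routable in $W$* if it is a union of sets that can upload in the individual rounds of $W$. By the matroid union theorem [11], these sets form a matroid with polytope
$$P_W^\uparrow=\{q\in[0,1]^I:\ q(B)\le R_W^\uparrow(B)\ \text{for all }B\}.$$
Define $R_W^\downarrow$ and $P_W^\downarrow$ in the same way.

¹ Unlike [1], we fix the boundary between the two parts of a round, and let a candidate keep its gradient for a later round. The NP-hardness reduction in [1] uses demands larger than one, so it does not apply here.

### C. Problem Formulation

In round $t$, the server chooses a candidate set that can be served and sends it at most $J$ models. The candidates evaluate their losses and gradients there. Clients then send reports. Finally, the server selects a set that can upload, and its members upload gradients computed so far. After round $T$, the server outputs $\hat w$. Its rules are arbitrary and may be randomized.

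Our lower bounds allow any fixed $J$ and the upload of all stored gradients. Our algorithm uses one model per download and one gradient per upload. The *schedule* records who computes and who uploads which gradients in each round. We distinguish four kinds of protocols.

- *Informed*: a report is any function of the client's evaluations and the server's knowledge. Reports are free and belong to a finite alphabet whose size does not depend on $d$.
- *Blind*: there are no reports.
- *Oblivious*: there are no reports, and the schedule is drawn before training.
- *Clairvoyant*: the server starts with advice that is an arbitrary function of the instance and the random seed. The advice has any finite length independent of $d$.

A clairvoyant protocol can simulate an informed one, since the advice can contain all the reports.

Fix $0<\epsilon\le\zeta$. A *window* is an interval of rounds. A *pattern* consists of disjoint groups $G_g\subseteq\mathcal I$, numbers $c_g>0$, and a vector $a\ge0$, such that
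$$\sum_gc_g^2=1,\qquad \|a\|_\star\le\zeta,\qquad \sum_{i\in G_g}\gamma_ia_i\ge\epsilon c_g. \tag{1}$$
The pattern *obstructs* $W$ if every set routable in $W$ meets groups whose $c_g^2$ sum to at most $1/2$. Let $N_1(\epsilon)$ be the largest number of disjoint unobstructed windows in $\{1,\dots,T\}$.

For $\|\cdot\|_p$ with $1<p\le2$, we use explicit cuts. Put $p'=p/(p-1)$ and $Q=(\zeta/\epsilon)^{p'}$. Consider $M\ge1$ disjoint groups with union $B$. They form

- a *download bottleneck* of $W$ if $R_W^\downarrow(B)\le M/2$ and every group has $\gamma(G_g)\ge1/Q$;
- an *upload bottleneck* of $W$ if $R_W^\uparrow(B)\le M/2$ and every group has $\gamma(G_g)\ge M^{p'/2-1}/Q$.

Let $N_2(\epsilon)$ be the largest number of disjoint windows with neither kind of bottleneck. The empty window is obstructed and has both kinds, with the single group $\mathcal I$.

## III. ALGORITHM

### A. Sampling Variance under Routing Constraints

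We use randomized swap rounding [12, Lemma 4.1 and Appendix B]. For any $q$ in a matroid polytope, it produces a finite martingale from $q$ to the indicator of an independent set $S$. Each step moves along a direction $e_i$ or $e_i-e_j$ determined by the past.

**Lemma 1.** *For any vectors $z_i$,*
$$\mathbb E\Big\|\sum_i(\mathbf 1_{i\in S}-q_i)z_i\Big\|^2\le2\sum_iq_i(1-q_i)\|z_i\|^2.$$

*Proof.* Martingale increments are orthogonal. An increment $\xi$ has at most two nonzero entries, so $\|\sum_i\xi_iz_i\|^2\le2\sum_i\xi_i^2\|z_i\|^2$. The expected squared increments of coordinate $i$ sum to $q_i(1-q_i)$. ∎

Fix a set $U$ of rounds. Write $R=R_U^\uparrow$ and $Z=\{i:R(\{i\})=0\}$. For $x\ge0$, define
$$\Psi(x)=\min_{q\in P_U^\uparrow}\ \sum_{i\notin Z,\ x_i>0}x_i^2\,(1/q_i-1).$$

The minimizer is found by water-filling, as for lexicographically optimal bases [13]. Consider only clients $i\notin Z$ with $x_i>0$. Raise $\tau$ from zero, and set $q_i=\min\{1,\tau x_i\}$ for each unfrozen client. When a constraint $q(B)\le R(B)$ containing an unfrozen client becomes tight, freeze the maximal tight set. This set exists because tight sets are closed under union.

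Let $B_1,B_2,\dots$ be the successive sets of newly frozen clients, and $\lambda_1>\lambda_2>\cdots$ the corresponding values of $1/\tau$, with $\lambda_l=0$ after the last one. Clients that are never frozen have $q_i=1$. Writing $B_{\le l}=B_1\cup\dots\cup B_l$, we have
$$q_i=\min\{1,x_i/\lambda_l\}\ \ (i\in B_l),\qquad k_l:=q(B_l)=R(B_{\le l})-R(B_{\le l-1})\in\mathbb Z_{>0}. \tag{2}$$
The optimality conditions hold with multiplier $\lambda_l^2-\lambda_{l+1}^2$ on $B_{\le l}$ and nonnegative multipliers on the tight constraints $q_i\le1$. By strict convexity, this is the unique minimizer on the clients considered.

We also use a packing fact. *Numbers in $[0,1]$ with sum $k$ contain $M$ disjoint groups, each of sum at least one, with $k<2M+1$.* To see this, fill groups greedily. Each has sum below two, and less than one is left over.

**Lemma 2.** *Let $a\ge0$, $x_i=\gamma_ia_i$, and $\eta=\epsilon\|a\|_\star/\zeta$.*

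*(a) If $U$ is a union of 4 disjoint unobstructed windows, then $x(Z)\le\eta$ and $\Psi(x)\le2\eta^2$.*

*(b) If the norm is $\|\cdot\|_p$ with $1<p\le2$, and $U$ is a union of 16 disjoint windows without upload bottlenecks, then $x(Z)\le\eta$ and $\Psi(x)\le24\eta^2$.*

*Proof.* By homogeneity, assume $\|a\|_\star=\zeta$, so that $\eta=\epsilon$. By (2),
$$\Psi(x)\le V:=\sum_l\lambda_l^2k_l.$$
Apply the packing fact to the $q_i$ in $B_l$. Since $k_l$ is an integer, this gives $M_l\ge k_l/2$ groups, each with $x(G)\ge\lambda_l$.

(a) If $x(Z)\ge\epsilon$, the single group $Z$ obstructs all four windows. Hence $x(Z)<\epsilon$.

Put $\Lambda^2=\sum_lM_l\lambda_l^2\ge V/2$. If $\Lambda\ge\epsilon$, the groups form a pattern, with $c_g=\lambda_l/\Lambda$ for the groups in $B_l$. For a set $S$ routable in one of the windows $W$, summation by parts gives
$$\sum_l\lambda_l^2|S\cap B_l|\le\sum_l(\lambda_l^2-\lambda_{l+1}^2)R_W^\uparrow(B_{\le l}).$$
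The right-hand sides for the four windows sum to $V$. One of them is therefore at most $V/4\le\Lambda^2/2$, and that window is obstructed. Thus $\Lambda<\epsilon$ and $V<2\epsilon^2$.

(b) Since $Z$ is not a bottleneck, $\gamma(Z)<1/Q$. Hölder's inequality gives $x(Z)\le\zeta Q^{-1/p'}=\epsilon$.

For $h\in\mathbb Z$, let class $h$ contain the levels with $2^{-h-1}<\lambda_l\le2^{-h}$, and let $K_h$ be the sum of their $k_l$. Then $V\le\tilde V:=\sum_h4^{-h}K_h$. Call a nonempty class *dominant* if $K_h\ge\sum_{h'<h}K_{h'}$. The other classes contribute at most
$$\sum_h4^{-h}\sum_{h'<h}K_{h'}=\tilde V/3.$$

Fix a dominant class. Put $z_G^p=\sum_{i\in G}\gamma_ia_i^p$, and let $z_h^p$ be the sum of $z_G^p$ over its groups. Keep the half of these groups with smallest $z_G$, rounding up, and let $M$ be their number. Then $K_h\le4M$, and each kept group has $z_G^p\le z_h^p/M$.

By (2) and dominance, the union of the kept groups has $R$-value at most $2K_h\le8M$. In one of the 16 windows its value is at most $M/2$. That window has no upload bottleneck, so some kept group has $\gamma(G)<M^{p'/2-1}/Q$. By Hölder's inequality,
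$$2^{-h-1}<x(G)\le z_G\,\gamma(G)^{1/p'}\le z_hM^{-1/2}\epsilon/\zeta.$$
Hence $4^{-h}K_h\le16z_h^2\epsilon^2/\zeta^2$. Since $p\le2$, we have $\sum_hz_h^2\le\zeta^2$. Summing over dominant classes gives $\tilde V\le24\epsilon^2$. ∎

Sampling a candidate set inflates the weights of its members. The next lemma shows that, on average, this does not increase the variance of the upload stage, even though the two stages use different networks.

**Lemma 3.** *Let $\Theta$ be drawn by swap rounding from a point $\pi$ of any matroid polytope. Let $x\ge0$ vanish where $\pi$ does. Put $\tilde x_i=x_i/\pi_i$ for $i\in\Theta$, and $\tilde x_i=0$ otherwise. Then $\mathbb E\Psi(\tilde x)\le\Psi(x)$.*

*Proof.* It suffices to show that $\Psi$ is concave on every segment in the nonnegative orthant with direction $\alpha e_i-\beta e_j$, where $\alpha,\beta\ge0$. Jensen's inequality then applies at every rounding step.

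The function $\Psi(x)+\sum_{i\notin Z}x_i^2$ is a partial minimum of a jointly convex function. Its formula defines a finite convex function on $\mathbb R^I$, so $\Psi$ is continuous. In the interior of the segment, the support of $x$ is constant and the minimizer is unique. By Danskin's theorem, $\Psi$ is differentiable along the segment there.

Let $B_l'=\{i\in B_l:q_i<1\}$. By (2), $k_l'=q(B_l')$ is a positive integer whenever $B_l'\ne\emptyset$, and
$$\Psi(x)=\sum_{l:B'_l\neq\emptyset}\Big(\frac{x(B_l')^2}{k_l'}-\sum_{i\in B_l'}x_i^2\Big).$$
There are finitely many such quadratic forms. Each is concave in the given direction, because $k_l'\ge1$ and $(\alpha-\beta)^2\le\alpha^2+\beta^2$. Thus $\Psi$ is differentiable and piecewise concave along the segment, and so it is concave. ∎

### B. Solution Scheme and Algorithm Design

Fix in advance a largest family of windows counted by $N_1$ (case (a)) or by $N_2$ (case (b)). These windows depend only on the network and the parameters. We do not claim that they can be found in polynomial time.

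**Algorithm 1** Norm-Based Sampling and Routing

Start at $w=0$, and repeat the following while enough windows remain.

*Stage 1: Candidates and downloading*

1. Under broadcast, set $\pi=\mathbf 1$, $\Theta=\mathcal I$, and $Z'=\emptyset$.
2. Otherwise take the next 4 windows. Let $Z'$ contain the clients that cannot be reached in at least one of them. Set $\pi_i=\min\{1,Q\gamma_i\}$ outside $Z'$ and $\pi_i=0$ on $Z'$. Draw $\Theta$ from $\pi$ by swap rounding.
3. Send $w$ to $\Theta$. Each candidate computes $g_i=\nabla f_i(w)$. It reports $\hat a_i$, the least number $2^j\epsilon$ with $j\in\mathbb Z_{\ge0}$ that is at least $\|g_i\|$.

*Stage 2: Selection and uploading*

4. Let $U$ be the next 4 windows in case (a), or the next 16 in case (b). Under broadcast, Line 3 takes place in the first round of $U$.
5. Compute the minimizer $q$ for $\tilde x_i=\mathbf 1_{i\in\Theta}\,\gamma_i\hat a_i/\pi_i$. Draw $S$ from $q$ by swap rounding, and route its gradients during $U$.

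*Global aggregation*

6. Set $\hat g=\sum_{i\in S}\gamma_ig_i/(\pi_iq_i)$. Under broadcast, subtract $\hat g/L$ from $w$. Otherwise subtract $(\epsilon/L)\hat g/\|\hat g\|$, or nothing if $\hat g=0$.

Output the starting point of a uniformly chosen iteration, or $0$ if there was none.

Line 2 is feasible. Let $W$ be one of the four windows, and let $B$ be nonempty and disjoint from $Z'$. Packing the $\pi_i$ in $B$ gives $M$ groups of weight at least $1/Q$, with $\pi(B)<2M+1$. We have $R_W^\downarrow(B)\ge1$ and there is no download bottleneck, so $M\le2R_W^\downarrow(B)-1$. Hence $\pi(B)\le4R_W^\downarrow(B)$. Averaging over the four windows shows that $\pi$ lies in their joint download polytope. Also $\gamma(Z')<4/Q$, since the unreachable clients of each window would otherwise form a bottleneck.

The reports fit in a finite alphabet. Indeed, (2) gives $\tilde x_i/q_i\le\tilde x(\mathcal I)$, and $\|\nabla F(w)\|\le\sqrt{2L\Delta}+L\|w\|$. By induction, all iterates and reports are bounded independently of $d$.

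### C. Convergence Analysis

**Theorem 4.** *Let $0<\epsilon\le c\zeta$.*

*(a) Suppose downloads are broadcast and $\epsilon^2(N_1(\epsilon)+1)>L\Delta$. For every monotone norm, Algorithm 1 gives $\mathbb E\|\nabla F(\hat w)\|^2\le C\epsilon^2$.*

*(b) Suppose the norm is $\|\cdot\|_p$ with $1<p\le2$, and $\epsilon^2(N_2(\epsilon)+1)>L\Delta$. Algorithm 1 gives $\mathbb E\|\nabla F(\hat w)\|\le C\epsilon$. Under broadcast, the mean-square bound also holds. If $r_t^\downarrow=r_t^\uparrow$ for all $t$, an oblivious protocol attains the first-moment bound.*

*Proof.* If no iteration fits, the window count is below 20, and $\|\nabla F(0)\|^2\le2L\Delta\le C\epsilon^2$. Otherwise the number of iterations is $n\ge cL\Delta/\epsilon^2$.

Condition on the current $w$. Define $\hat a_i$ for all clients, and put $e=\hat g-\nabla F(w)$. Since $\|g_i\|\le\hat a_i\le2\|g_i\|+\epsilon$,
$$\eta:=\frac\epsilon\zeta\|\hat a\|_\star\le3\epsilon+\frac{3\epsilon}\zeta\|\nabla F(w)\|. \tag{3}$$

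Under broadcast, Lemmas 1 and 2 bound the bias of $\hat g$ by $\eta$ and its variance by $48\eta^2$. For small $c$, (3) gives $\mathbb E\|e\|^2\le C\epsilon^2+\frac12\|\nabla F(w)\|^2$. By smoothness,
$$F(w-\hat g/L)\le F(w)-\frac{\|\nabla F(w)\|^2-\|e\|^2}{2L}.$$
Summing over iterations gives $\mathbb E\|\nabla F(\hat w)\|^2\le4L\Delta/n+C\epsilon^2$.

Without broadcast, $e$ has three parts.

*Omitted clients.* The clients in $Z\cup Z'$ contribute norm at most $3\eta$, by Lemma 2 and Hölder's inequality.

*Selection.* By Lemma 1, its error has second moment at most $2\mathbb E\Psi(\tilde x)$. By Lemmas 3 and 2, this is at most $48\eta^2$.

*Candidate sampling.* Only clients with $\pi_i=Q\gamma_i<1$ contribute. Note that $\|\hat a\|_p^p=\eta^pQ^{p-1}$. By Lemma 1, the clients with $\hat a_i\le Q\eta$ contribute second moment at most
$$2Q^{-1}(Q\eta)^{2-p}\|\hat a\|_p^p=2\eta^2.$$
The remaining clients contribute first moment at most $2(Q\eta)^{1-p}\|\hat a\|_p^p=2\eta$.

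Thus $\mathbb E\|e\|\le C\eta\le C\epsilon+\frac14\|\nabla F(w)\|$. As in [9], the normalized step to the next iterate $w^+$ satisfies
$$F(w^+)\le F(w)-\frac\epsilon L\big(\|\nabla F(w)\|-2\|e\|\big)+\frac{\epsilon^2}{2L}.$$
Summing gives $\mathbb E\|\nabla F(\hat w)\|\le2L\Delta/(n\epsilon)+C\epsilon\le C\epsilon$.

If $r_t^\downarrow=r_t^\uparrow$, use Line 2 and let every candidate upload in the round in which it is served. No reports are needed, and the same estimates hold with $q_i=1$ and $Z=\emptyset$. ∎

## IV. LOWER BOUNDS

### A. Hard Instances

Our construction develops the zero-chains of [14] and [7]. Each link of the chain is a whole pattern. The next link opens only after groups carrying most of the pattern's mass have been heard from, so knowing who belongs to the groups does not help.

Given a schedule and patterns $1,\dots,n$, define the following process. Pattern 1 is *current* in round 1. A group of the current pattern becomes *exposed* when one of its members is selected, provided that this member has been a candidate while the pattern was current. When the exposed groups have $\sum c_g^2>1/2$, the pattern is *passed*. All its groups then count as exposed, and the next pattern is current from the following round.

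**Lemma 5.** *For any $n$ patterns and any clairvoyant protocol, there is a random instance satisfying the Basic Assumptions with the following property. With probability at least $3/4$, either all patterns are passed or*
$$\|\nabla F(\hat w)\|\ge c\min\{\epsilon,\sqrt{L\Delta/n}\}.$$

*Proof.* *Construction.* Give each group $g$ of each pattern $j$ its own block of $d_0$ coordinates. Let $v_{jg}$ have independent random entries $\pm d_0^{-1/2}$ on this block and zeros elsewhere. Put $u_{jg}=\langle v_{jg},w\rangle/c_{jg}$.

Fix a smooth nondecreasing $\chi$ that equals 0 on $(-\infty,1/2]$ and 1 on $[1,\infty)$. Fix a smooth nondecreasing $\sigma:\mathbb R\to[0,4]$ that equals $2+u$ on $[-1,1]$ and has zero derivative outside $[-2,2]$. With $\delta=1/(4n)$ and a radius $\rho\ge\sqrt n$ chosen below, put
$$\nu(u)=\int_0^{-u}\chi,\qquad b(u)=u\Big(1-\chi\Big(\frac{|u|}{2\delta}\Big)\Big),\qquad \kappa=1-\chi\Big(\frac{\|w\|}{2\rho}\Big).$$
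Define $s_0=1$ and, for $1\le j\le n$,
$$s_j=\sum_gc_{jg}^2\chi(u_{jg}),\qquad \psi_j=\chi(4s_{j-1}-2),\qquad \theta_j=\kappa\psi_j\prod_{l\ge j}\big(1-\chi(4s_l-\tfrac32)\big).$$
The gate $\psi_j$ is 0 when $s_{j-1}\le5/8$ and 1 when $s_{j-1}\ge3/4$.

Let $a_j$ be the vector of pattern $j$. Put $\alpha_{jgi}=a_{ji}/\sum_{k\in G_{jg}}\gamma_ka_{jk}$ for $i\in G_{jg}$, and $\alpha_{jgi}=0$ otherwise. Define
$$H=\sum_{j,g}c_{jg}^2\big[\nu(u_{jg})-\psi_j\sigma(u_{jg})\big],\qquad F=\kappa H+\tfrac14(\|w\|-\rho/2)_+^2,$$
$$f_i=F+\sum_{j,g}(1-\alpha_{jgi})\,\theta_j\,c_{jg}^2\,b(u_{jg}). \tag{4}$$
Since $\sum_i\gamma_i\alpha_{jgi}=1$, we have $\sum_i\gamma_if_i=F$.

*Smoothness.* Because $\sum_gc_{jg}^2=1$, the functions $s_j$ and $\sum_gc_{jg}^2\sigma(u_{jg})$ have universally bounded values, gradients and Hessians. The sum $\sum_gc_{jg}^2\nu(u_{jg})$ has bounded gradient and Hessian. Each term of $H$ involves at most two consecutive patterns. Hence
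$$\|\nabla^2H\|\le C,\qquad \|\nabla H\|\le C\sqrt n,\qquad -4n\le H\le\sqrt n\,\|w\|.$$
Uniformly over $\rho\ge\sqrt n$, it follows that $F$ is $C$-smooth and $\|\nabla(\kappa H)\|\le C\sqrt n$. Also $F(0)-\inf F\le4n$.

*Heterogeneity.* If $\theta_j(w)\ne0$, then $s_{j-1}>5/8$ and $s_l<5/8$ for all $l\ge j$. This holds for at most one $j$. Where the nonnegative function $\theta_j$ vanishes, so does its gradient. Thus at most one pattern $j$ contributes to $\nabla f_i-\nabla F$ at a given point.

We have $|b|\le2\delta$, $|b'|\le C$, and $\|\nabla\theta_j\|\le Cn$. By (1), $c_{jg}\alpha_{jgi}\le a_{ji}/\epsilon$. Therefore
$$\|\nabla f_i-\nabla F\|\le C(1+a_{ji}/\epsilon). \tag{5}$$

*Large gradients.* Choose $\rho$ to be a sufficiently large constant times $\sqrt n$. For $\|w\|\ge\rho$, the radial term of $F$ has gradient norm at least $\rho/4$, so $\|\nabla F\|\ge1$.

Now let $\|w\|<\rho$, and suppose some $s_j<3/4$. Take the first such $j$, so that $\psi_j=1$. The groups with $u_{jg}\le1$ have $\sum c_{jg}^2>1/4$. Every term of $H$ is nonincreasing in $u_{jg}$, and $\nu'-\sigma'\le-1$ on $(-\infty,1]$. Hence $\langle\nabla H,v_{jg}\rangle\le-c_{jg}$ for these groups. The radial term has gradient $tw$ with $0\le t\le1/2$, and adds at most $c_{jg}/2$. We conclude that
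$$\|\nabla F(w)\|\ge1/4\quad\text{if }\|w\|\ge\rho\text{ or }\min_js_j<3/4. \tag{6}$$

*What a gradient reveals.* Let pattern $j$ be current. Call $w$ *quiet* if $\|w\|>2\rho$, or if $|u_{lg}|<\delta$ for every unexposed group of every pattern. In the first case, $f_i$ is locally just the radial term.

In the second case, $\chi(u_{lg})=\nu(u_{lg})=0$ near $w$ for all unexposed groups. All the $s_l$ are then locally determined by the exposed directions, with $s_j\le1/2$ and $s_l=0$ for $l>j$. Hence $\psi_l=\theta_l=0$ for $l>j$, and $\theta_j=\kappa\psi_j$. An unexposed group $g$ of pattern $j$ enters (4) only through
$$-\kappa\psi_jc_{jg}^2\,(2+\alpha_{jgi}u_{jg}).$$
So at a quiet point, $\nabla f_i$ is given by a formula involving only the exposed directions and the direction of $i$'s own group in pattern $j$. That direction is exposed by the time $i$ uploads this gradient.

*All queries are quiet.* Fix the seed. Let $\Omega$ be the finite set of pairs of advice and schedule; its size does not depend on $d_0$. For each $\omega\in\Omega$, simulate the server with advice and schedule forced to $\omega$, computing every upload by the formula above. Stop if all patterns are passed. Treat the output as a query in round $T+1$.

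The exposure times are determined by $\omega$, and each simulated query depends only on directions already exposed. It is therefore independent of every unexposed direction. By Chebyshev's inequality,
$$\Pr\big(\|w\|\le2\rho,\ |u_{lg}|\ge\delta\big)\le\frac{4\rho^2}{d_0\,\delta^2c_{lg}^2}.$$
Take a union bound over $\omega$, queries and groups. For large $d_0$, with probability at least $3/4$ all simulated queries are quiet.

On this event, induction over rounds shows that the true run equals the simulation for its own $\omega$. If some pattern is not passed, the output is quiet and (6) applies to it.

*Scaling.* Let $C_1\ge1$ bound the smoothness constant and the constant in (5). Replace $f_i(w)$ by
$$\frac{C_1\epsilon_0^2}{L}\,f_i\Big(\frac{Lw}{C_1\epsilon_0}\Big),\qquad \epsilon_0=c\min\{\epsilon,\sqrt{L\Delta/n}\}.$$
Gradients are multiplied by $\epsilon_0$, and $F$ becomes $L$-smooth. For small $c$, the initial gap is at most $4nC_1\epsilon_0^2/L\le\Delta$, and the heterogeneity is at most $C_1\epsilon_0(1+\zeta/\epsilon)\le\zeta$. ∎

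### B. Matching Bounds

**Theorem 6.** *Let $0<\epsilon\le\zeta$.*

*(a) For every monotone norm, if $\epsilon^2(N_1(\epsilon)+1)\le L\Delta$, then every clairvoyant protocol has an instance with $\mathbb E\|\nabla F(\hat w)\|\ge c\epsilon$.*

*(b) For $\|\cdot\|_p$ with $1<p\le2$, if $\epsilon^2(N_2(\epsilon)+1)\le L\Delta$, then every informed protocol has an instance with*
$$\mathbb E\|\nabla F(\hat w)\|\ge c\epsilon/\sqrt{\log(T+1)}.$$
*The logarithm can be omitted if downloads are broadcast, or if $r_t^\downarrow$ and $r_t^\uparrow$ do not depend on $t$.*

*Proof.* (a) Put $t_0=0$. Let $t_j$ be the first $t\le T$ for which $(t_{j-1},t]$ is unobstructed. When there is none, put $t_j=T+1$ and stop. This gives $n\le N_1+1$ obstructed windows $W_j=(t_{j-1},t_j)$. Let pattern $j$ obstruct $W_j$.

We claim that, under every schedule, pattern $j$ is not passed before round $t_j$. By induction, it becomes current after round $t_{j-1}$. All its exposures before round $t_j$ therefore come from one set routable in $W_j$, and they have $\sum c_g^2\le1/2$. The last pattern is thus never passed, and Lemma 5 applies.

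(b) Construct $n\le N_2+1$ windows $W_j$ in the same way, so that each has a bottleneck.

An upload bottleneck gives an obstructing pattern. Take $c_g=M^{-1/2}$, and $a_i=\epsilon M^{-1/2}/\gamma(G_g)$ on $G_g$, with zeros elsewhere. Then
$$\|a\|_p^p\le\epsilon^pM^{1-p/2}\big(M^{p'/2-1}/Q\big)^{1-p}=\zeta^p.$$
Under broadcast, we can choose an upload bottleneck for every $W_j$, and the proof of (a) finishes the argument.

A download bottleneck gives a *hidden pattern*. Choose one of its $M$ groups uniformly at random and call it $A$. Use $A$ as the only group, with coefficient 1 and $a_i=\mathbf 1_{i\in A}\,\epsilon/\gamma(A)$. Then $\|a\|_p^p\le\epsilon^pQ^{p-1}=\zeta^p$.

Assign one pattern to each window with an upload bottleneck. To each other window, assign $s=\lceil\log_2(4(T+1))\rceil$ consecutive, independent hidden patterns. Use the construction of Lemma 5, with $d_0$ large enough for every outcome of these choices.

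Consider the *truncated run*, in which clients omit from the sum in (4) all patterns after the current one. When all queries are quiet, it equals the true run. Say that a hidden pattern is *hit* in the first round in which it is current and a member of $A$ is a candidate. It cannot be passed before it is hit.

Condition on the seed, the directions, and the earlier hidden groups. Until the hit, including the choice of candidates in that round, the truncated run equals the run in which nobody belongs to $A$. In that run, the candidates during $W_j$ meet at most $M/2$ of the $M$ groups. The conditional probability of a hit during $W_j$ is therefore at most $1/2$. Whether such a hit occurs does not depend on later hidden groups.

Consequently, all $s$ patterns of a window are hit within that window with probability at most $2^{-s}$. With probability at least $3/4$, this happens for no window. The induction in (a) then shows that the last pattern is not passed. With probability at least $1/2$, all queries are also quiet. There are at most $s(N_2+1)$ patterns, so Lemma 5 gives the claimed bound.

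Finally, suppose the network does not depend on $t$. Let $\tau$ be the least length of a window without bottlenecks, or $T+1$ if there is none. Then $T<(N_2+1)\tau$, and windows of length $\tau-1$ have a bottleneck. If it is an upload bottleneck, argue as in (a).

Otherwise use $8(N_2+1)$ hidden patterns. Given the earlier ones, each has probability at least $1/2$ of not being hit in its first $\tau-1$ rounds. Passing all patterns allows at most $N_2$ such slow patterns. By comparison with a binomial variable and Chebyshev's inequality, this has probability at most $2/9$. Lemma 5 again applies. ∎

### C. Consequences

Theorems 4 and 6 determine the minimax error from the same threshold, namely the infimum of those $\epsilon$ with $\epsilon^2(N(\epsilon)+1)>L\Delta$, provided that it is below $c\zeta$. Here $N$ is $N_1$ or $N_2$, as appropriate.

They also cover blind protocols with broadcast downloads. Such a protocol can be simulated on the network with $r_t^\downarrow:=r_t^\uparrow$, by sending each selected client all earlier models. On that network, every upload bottleneck is also a download bottleneck. Thus, for $1<p\le2$, a blind protocol is delayed by upload cuts with groups of weight $1/Q$, whereas an informed protocol is delayed only when the groups have weight $M^{p'/2-1}/Q$.

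**Corollary 7.** *Let $\gamma_i=1/I$, $1<p\le2$, and $\epsilon\le c\min\{\zeta,\sqrt{L\Delta}\}$. Suppose that in each round any $m$ clients can be candidates and any $k$ can upload, where $1\le k\le m\le I$. Up to factors depending only on $p$, the number of rounds that informed protocols need to guarantee $\mathbb E\|\nabla F(\hat w)\|\le\epsilon$ is*
$$\frac{L\Delta}{\epsilon^2}\left(1+\frac{\min\{I,(\zeta/\epsilon)^2\}}{k}+\frac{\min\{I,(\zeta/\epsilon)^{p/(p-1)}\}}{m}\right). \tag{7}$$
*For blind protocols, the same formula holds with $m$ replaced by $k$.*

*Proof.* In a window of length $\tau\ge1$, the flow condition for an upload bottleneck is $\tau k\le M/2$. Suitable groups can exist only if $M\le\min\{I,(\zeta/\epsilon)^2\}$, and they do exist if $M$ is at most half of this value. For downloads, the corresponding conditions use $m$ and $\min\{I,Q\}$. The shortest window without bottlenecks therefore has length of the order of the bracket in (7). Apply Theorems 4(b) and 6(b) at constant multiples of $\epsilon$. ∎

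We remark that (7) gives a rule for sizing the candidate set. For large $I$ and $k\le(\zeta/\epsilon)^2$, additional candidates help until $m/k$ is of order $(\zeta/\epsilon)^{(2-p)/(p-1)}$, and no further. For $p=3/2$, $m=I\ge(\zeta/\epsilon)^3$ and fixed $k$, reports reduce the number of rounds from order $\epsilon^{-5}$ to $\epsilon^{-4}$.

The topology matters as well as the throughput. Split the clients into $k$ equal orbital planes, each uploading one gradient per round, with broadcast downloads and large $I$. An upload bottleneck meeting $j$ planes needs $M\ge2\tau j$ and $M^{p'/2}\le Qj/k$, so the worst case is $j=1$. The informed window length is then of order $1+(\zeta/\epsilon)^2k^{-2/p'}$, compared with $1+(\zeta/\epsilon)^2/k$ when the $k$ uploads can be shared freely. The blind window length is of order $1+Q/k$ in both networks.

## V. WHEN REPORTS HAVE NO VALUE

At $p=2$, the candidate set size affects (7) only by a constant factor. We now prove an exact statement for a much wider range of problems. In this section the set of feasible schedules is arbitrary, so it may be given by the full routing and timing constraints of [1].

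Let $\mathcal F=\bigcup_d\mathcal F_d$ be a class of instances with a loss $\ell(f,w)\ge0$. The *orthogonal mixture* of $f^1,\dots,f^n\in\mathcal F_d$ is the instance
$$f_i(w_1,\dots,w_n)=\frac1n\sum_{h=1}^nf_i^h(\sqrt n\,w_h). \tag{8}$$
Call the class *mixture-closed* if every such mixture belongs to $\mathcal F_{nd}$, its loss is $\frac1n\sum_h\ell(f^h,\sqrt n\,w_h)$, and
$$K(r):=\sup\{\ell(f,w):f\in\mathcal F,\ \|w\|\le r\}<\infty\quad\text{for all }r.$$

Block $h$ of $\nabla f_i$ is $n^{-1/2}\nabla f_i^h(\sqrt n\,w_h)$. Mixtures therefore preserve $L$ and $\Delta$, and the squared deviations $a_i^2$ are averaged. By the triangle inequality in $\ell_{p/2}$, the Basic Assumptions define a mixture-closed class for every $2\le p\le\infty$, with loss $\|\nabla F(w)\|^2$ or $F(w)-\inf F$. One may also impose convexity, strong convexity, or smoothness of each $f_i$.

Call a protocol *finite* if, in each dimension, its models and outputs come from a finite set, and its outputs have norm bounded independently of $d$. Its *risk* is $\sup_{f\in\mathcal F}\mathbb E\,\ell(f,\hat w)$.

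**Theorem 8.** *For every mixture-closed class, every horizon, and every set of feasible schedules, the infimum of the risk over finite clairvoyant protocols equals the infimum over finite oblivious protocols.*

Separable instances appear in finite-sum lower bounds such as [15]. The product argument below is in the spirit of direct product theorems for decision trees with help bits [16].

*Proof.* Oblivious protocols are clairvoyant, so one inequality is immediate. Take a finite clairvoyant protocol with risk $v<\infty$ and output norm at most $r$. Let $\Omega$ be its finite set of pairs of advice and feasible schedule. Given $\delta>0$, choose $r'$, then $\lambda>0$, then $n$, so that
$$K(0)\frac{r^2}{r'^2}+\frac{\lambda K(r')^2}2+\frac{\ln|\Omega|}{\lambda n}\le\delta. \tag{9}$$

Fix $d$. Let $X\subset\mathbb R^d$ contain $0$ and all rescaled blocks $\sqrt n\,w_h$ of the points that the protocol can use in dimension $nd$. This set is finite. Let $\mathcal D$ be the set of deterministic oblivious protocols in dimension $d$ with models in $X$ and outputs in $X$ of norm at most $r'$. For a finitely supported prior $\mu$ on $\mathcal F_d$, let $v_\mu$ be the least expected loss over $\mathcal D$. We first show that $v_\mu\le v+\delta$.

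Draw $f^1,\dots,f^n$ independently from $\mu$, and run the clairvoyant protocol on (8). Replace by zero each rescaled output block of norm above $r'$. At most a fraction $r^2/r'^2$ of the blocks is replaced, so the expected loss is at most $v+K(0)r^2/r'^2$.

Fix the seed, and force the advice and schedule to some $\omega\in\Omega$. Let $\Sigma_\omega$ be the sum of the block losses after the replacement. Given the server's history in this forced run, the blocks remain independent. Each has law $\mu$ conditioned on its own queries and answers.

Let $Y_t^h$ be the largest conditional expectation of $e^{-\lambda\ell}$ attainable for block $h$ alone, continuing from its history after round $t$ under the forced schedule and the restrictions of $\mathcal D$. Whatever queries are made next, the conditional expectation of $Y_{t+1}^h$ is at most $Y_t^h$. These variables are conditionally independent across blocks, so $\prod_hY_t^h$ is a supermartingale. Including the final choice of output gives
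$$\mathbb Ee^{-\lambda\Sigma_\omega}\le\Big(\max_{\mathcal D}\mathbb Ee^{-\lambda\ell}\Big)^n\le\exp\Big(-n\lambda v_\mu+\frac{n\lambda^2K(r')^2}2\Big),$$
where we used $e^{-y}\le1-y+y^2/2$ for $y\ge0$.

The true run is one of the forced runs. By Jensen's inequality, its expected loss is at least
$$\frac1n\,\mathbb E\min_\omega\Sigma_\omega\ \ge\ -\frac1{\lambda n}\ln\sum_\omega\mathbb Ee^{-\lambda\Sigma_\omega}\ \ge\ v_\mu-\frac{\lambda K(r')^2}2-\frac{\ln|\Omega|}{\lambda n}.$$
Averaging over the seed and using (9) gives $v_\mu\le v+\delta$.

It remains to remove the prior. An element of $\mathcal D$ chooses a schedule and assigns to each history a choice from a finite set. Thus $\mathcal D$ is compact in the product topology. A fixed instance can generate only finitely many histories, so its loss is a continuous function on $\mathcal D$.

For each finite subfamily of $\mathcal F_d$, von Neumann's minimax theorem gives a distribution on $\mathcal D$ with expected loss at most $v+\delta$ on every member. The Radon probability measures on $\mathcal D$ form a weak-* compact set. By the finite intersection property, one of them works for all of $\mathcal F_d$.

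Doing this for each $d$ gives a finite oblivious protocol with risk at most $v+\delta$. Since $\delta$ was arbitrary, the theorem follows. ∎

The proof uses only that uploads are computed block by block. It therefore also applies when a client uploads the result of a fixed number of local gradient steps with fixed step sizes. The oblivious protocol may use a nonuniform, correlated schedule and a different server update from the protocol it replaces.

The restriction $p\ge2$ is necessary. Under broadcast, Theorem 4(b) holds in mean square, and rounding its bounded iterates to a fine grid makes the protocol finite. For every $p\in(1,2)$, Corollary 7 then separates it from all blind protocols when $I$ and $\zeta/\epsilon$ are large.

## VI. CONCLUSION

We have determined the worst-case value of client reports in FL over time-varying networks, for exact gradients and unbounded dimension. With broadcast downloads and small target error, a rounded gradient norm is an optimal report up to constants. Under moment bounds on heterogeneity, reports can give a polynomial gain when $p<2$, and they give no gain for finite protocols when $p\ge2$. The factor $\sqrt{\log T}$ for general time-varying downloads remains open, as do the extensions to minibatch noise and in-network aggregation.

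## REFERENCES

[1] Y. Zhao, Z. Yu, C. Feng, L. You, L. Lei, and D. Yuan, "Orchestrating in the sky: Joint routing and client selection for federated learning in LEO networks," in *Proc. IEEE GLOBECOM*, 2025.

[2] Y. J. Cho, J. Wang, and G. Joshi, "Client selection in federated learning: Convergence analysis and power-of-choice selection strategies," arXiv:2010.01243, 2020.

[3] O. Marnissi, H. El Hammouti, and E. H. Bergou, "Client selection in federated learning based on gradients importance," arXiv:2111.11204, 2021.

[4] W. Chen, S. Horváth, and P. Richtárik, "Optimal client sampling for federated learning," arXiv:2010.13723, 2020.

[5] M. Ribero, H. Vikalo, and G. de Veciana, "Federated learning under intermittent client availability and time-varying communication constraints," arXiv:2205.06730, 2022.

[6] X. Jiang, A. Rodomanov, and S. U. Stich, "Non-convex federated optimization under cost-aware client selection," arXiv:2512.05327, 2025.

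[7] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, "Lower bounds for non-convex stochastic optimization," *Mathematical Programming*, vol. 199, 2023.

[8] J. Zhang, S. P. Karimireddy, A. Veit, S. Kim, S. Reddi, S. Kumar, and S. Sra, "Why are adaptive methods good for attention models?" in *NeurIPS*, 2020.

[9] F. Hübler, I. Fatkhullin, and N. He, "From gradient clipping to normalization for heavy tailed SGD," in *AISTATS*, 2025.

[10] A. Tyurin, "Tight time complexities in parallel stochastic optimization with arbitrary computation dynamics," arXiv:2408.04929, 2024.

[11] A. Schrijver, *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003, Part IV.

[12] C. Chekuri, J. Vondrák, and R. Zenklusen, "Dependent randomized rounding for matroid polytopes and applications," arXiv:0909.4348, 2009.

[13] S. Fujishige, "Lexicographically optimal base of a polymatroid with respect to a weight vector," *Mathematics of Operations Research*, vol. 5, no. 2, 1980.

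[14] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Mathematical Programming*, vol. 184, 2020.

[15] G. Lan and Y. Zhou, "An optimal randomized incremental gradient method," *Mathematical Programming*, vol. 171, 2018.

[16] N. Nisan, S. Rudich, and M. Saks, "Products and help bits in decision trees," *SIAM Journal on Computing*, vol. 28, no. 3, 1998.
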